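# A Square-Root Tail Law for Gyro-Free Attitude Control with Finite Memory under White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the angular velocity of a rigid body can be confined without a gyroscope when the vector measurements and the torque are corrupted by white noise. First, a lower bound is proved for every solid body and all positive noise intensities. Under any time-invariant or periodic controller with finite memory and bounded coefficients, the limiting upper probability that the angular speed exceeds a large level $L$ is at least $\exp(-C\sqrt L\log^2L)$. Next, a finite-dimensional randomized controller is constructed that keeps this probability below $C\exp(-c\sqrt L/\log^3L)$ from any initial condition. It belongs to the above class when the reference is constant, so the exponent $1/2$ is exact for that class. It needs two non-collinear vector measurements, the sensor noise intensity and an unbounded range of filter bandwidths, but not the inertia. When tuned to bounds on the inertia and the reference rate, it also tracks the attitude with any prescribed accuracy in probability, provided that the noise is small enough. In contrast, standard filter-based gyro-free laws have unbounded moments, while a noisy gyroscope allows Gaussian tails.

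## I. Introduction

Spacecraft and aerial vehicles often have to be controlled from direction sensors alone, because a gyroscope is missing or has failed. For exact measurements this problem is well understood. Solutions include angular velocity observers [1], passive filters [2], adaptive and hybrid laws [3], [4], and laws driven directly by vector measurements [5], [6]. Hashim [7] asked for more: guaranteed performance from any initial condition with a noisy, low-cost sensor. The analysis in [7] is deterministic, and Gaussian noise enters only in simulation.

Later work extends velocity-free prescribed performance to uncertain second-order and Euler–Lagrange systems [8], [9], [10], again in a deterministic setting. Boundedness under measurement errors is studied for passivity-based attitude control in [11]. Semi-global mean-square bounds are available for attitude filters that use a gyroscope [12]. These results do not say which global guarantees survive white noise once the gyroscope is removed.

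The difficulty lies at high spin rates. Random torque eventually makes the body spin fast, and a fixed filter then provides almost no damping. A faster filter would restore the damping, but it also injects more sensor noise. The loss of friction at high energy is known in statistical mechanics. Hairer [13] derived algebraic and stretched-exponential tails from it for a pair of oscillators, and Cuneo, Eckmann and Poquet [14] analyzed it for rotors. Those works are the closest in mechanism, but each concerns a given dynamical system. Here the tail is optimized over feedback laws.

The contributions are as follows.

1. The filter-based laws of [5] and, with scalar gains, [6] have unbounded moments of the angular velocity under arbitrarily weak white torque noise. Their mean energy diverges when that noise is strong (Theorem 1).
2. No periodic finite-memory law with bounded coefficients achieves a tail lighter than $\exp(-C\sqrt L\log^2L)$. This holds even for discontinuous or randomized laws that know the inertia (Theorem 2).
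3. One first-order filter with a randomly redrawn bandwidth attains this tail up to logarithmic factors in the exponent, for any unknown inertia and any known sensor noise intensity (Theorem 3). Suitably tuned, the same controller tracks with prescribed accuracy under small noise (Theorem 4).

Section II gives the model. Section III proves the two limitations. Section IV presents and analyzes the controller. Section V concludes.

## II. Problem Formulation

### A. Preliminaries

The Euclidean norm is $|\cdot|$, and $[v]_\times v'=v\times v'$. The rotation angle between two attitudes is $d(\cdot,\cdot)$. The letters $c,C$ denote positive constants that may change from line to line, and $\mathcal F_t$ denotes the past at time $t$.

Over an interval of length at most 2, the oscillation of an Itô process with bounded coefficients is *sub-Gaussian*: given the past, it exceeds $v$ with probability at most $Ce^{-cv^2}$. If $|D|$ is sub-Gaussian, then

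$$\mathbb Ee^{\eta D}\le1+\eta\,\mathbb ED+C\eta^2,\qquad|\eta|\le1.\tag{1}$$

Suppose $\mathbb Q$ arises from $\mathbb P$ by adding a bounded adapted drift $v$ to a standard Brownian motion. By Girsanov's theorem, the relative entropy is $\mathrm{KL}=\frac12\mathbb E_{\mathbb Q}\int|v|^2dt$. For a random variable $A$ and an event $\mathcal A$, the following inequalities are standard [15]:

$$\mathbb E_{\mathbb Q}A\le\mathrm{KL}+\log\mathbb E_{\mathbb P}e^A,\qquad\log\mathbb P(\mathcal A)\ge-\frac{\mathrm{KL}+\log2}{\mathbb Q(\mathcal A)}.\tag{2}$$

Pinsker's inequality bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$.

### B. Measurements and Dynamics

Let $R\in\mathbb{SO}(3)$ be the attitude, $\Omega$ the angular velocity, $J=J^\top>0$ the inertia, and $m=J\Omega$. Let $r_1,\dots,r_n$ be known inertial unit vectors, at least two of them non-collinear, and set $b=b(R)=(R^\top r_i)_{i\le n}\in\mathbb R^{3n}$. The dynamics and measurements are

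$$\dot R=R[\Omega]_\times,\qquad dm=m\times\Omega\,dt+d\Lambda+\rho\,dB,\qquad dy=b\,dt+\sigma\,dw.\tag{3}$$

Here $B,w$ are independent standard Brownian motions, $\sigma>0$, $\rho\ge0$, and the initial state is deterministic. The integrated control torque has the form

$$d\Lambda=u_t\,dt+K_t\,dy.\tag{4}$$

The second term is direct feedthrough of the measurement, as in [5], [6]. To allow randomization, $y$ may be extended by finitely many pure-noise components, with $b$ extended by zeros.

Let $H=\frac12\Omega^\top J\Omega$ be the energy and $\Pi=Rm$ the inertial momentum. Then $d\Pi=R(d\Lambda+\rho\,dB)$ and

$$dH=\Big[\Omega\cdot(u+Kb)+\tfrac12\operatorname{tr}J^{-1}(\sigma^2KK^\top+\rho^2I)\Big]dt+\Omega\cdot(\sigma K\,dw+\rho\,dB).\tag{5}$$

For $z=(z_i)\in\mathbb R^{3n}$, define $K_z=([z_1]_\times,\dots,[z_n]_\times)$, and define $G=G(R)$ by $Gz=K_zb=\sum_iz_i\times b_i$. The map $R\mapsto b(R)$ is an embedding, and for some $\mu>0$,

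$$|b|^2=n,\quad Gb=0,\quad\dot b=G^\top\Omega,\quad GG^\top\ge\mu I,\quad\Omega\cdot K_zb=z\cdot\dot b.\tag{6}$$

**Definition 1.** A law (4) is a *finite-memory law* if $(u,K)$ is a bounded nonanticipating functional of $y$ and there is $T>0$ with the following property. For $t\ge T$, the pair $(u_t,K_t)$ is a measurable function of $t\bmod T$ and of the increments of $y$ on $[t-T,t]$.

For bounded $(u,K)$ the closed loop exists globally and is unique in law. Indeed, when $y$ is a Brownian motion the body equation has a unique strong solution, and Girsanov's theorem supplies the bounded drift $b$.

Performance is measured by

$$p(L)=\limsup_{t\to\infty}\mathbb P(|\Omega(t)|\ge L).$$

**Remark 1.** With a noisy gyroscope $dy_g=\Omega\,dt+\sigma\,dw_g$, the memoryless law $d\Lambda=-dy_g$ keeps $\mathbb Ee^{\eta H}$ bounded for small $\eta>0$, by Itô's formula. Hence $p(L)\le Ce^{-cL^2}$.

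## III. Limits of Guaranteed Performance

### A. Filter-based Laws

Consider $d\Lambda=K_z\,dy$, where $z(0)$ is deterministic and

$$dz=\alpha_tdt+\beta_tdw,\qquad|\alpha|\le C(1+|z|),\quad|\beta|\le C,\quad z\cdot\alpha\le C-c|z|^2.\tag{7}$$

This covers the auxiliary-attitude law of [5], for which $z,\alpha,\beta$ are bounded. It also covers the linear-filter law of [6] with scalar gains.

**Theorem 1.** Let $\rho>0$. Under any law (7), $\sup_t\mathbb E|\Omega(t)|^q=\infty$ for some finite $q$. Moreover,

$$\mathbb EH(t)\ge\big(\tfrac12\rho^2\operatorname{tr}J^{-1}-C_0\big)t-C,$$

where $C_0$ depends only on $n$ and the constants in (7).

*Proof.* By (7), all moments of $z$ are bounded, and $\mathbb E|z(t)|^2\le|z(0)|^2e^{-ct}+C$. By (5) and (6), the drift of $H-z\cdot b$ is at least $\frac12\rho^2\operatorname{tr}J^{-1}-\alpha\cdot b$. This gives the second claim.

Let $U=H-z\cdot b-|z|^2-n/4$, so that $U\le H$. Its drift is at least $-C$, and its quadratic variation rate is at least $\rho^2|\Omega|^2\ge cU$. For large $q$, Itô's formula and the Cauchy–Schwarz inequality give

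$$\frac d{dt}\mathbb EU_+^q\ge\mathbb EU_+^{q-1},\qquad(\mathbb EU_+^q)^2\le\mathbb EU_+^{q-1}\;\mathbb EH^{q+1}.$$

Also $\mathbb P(U(1)>0)>0$. To see this, pass to an equivalent measure that adds a large constant inertial torque. This makes $\Pi(1)$ large and preserves the moment bounds on $z$.

If $\mathbb EH^{q+1}$ were bounded, $\mathbb EU_+^q$ would therefore grow at least linearly. This contradicts $U\le H$. ∎

### B. Finite-Memory Laws

The main idea is that a bounded functional of a finite noisy record can respond strongly to only a few frequencies. The proof adapts the second-moment method of signal detection [16] to phases that depend on the record itself, as they do in closed loop.

Under $\mathbb P_0$, let $y=b^0t+\sigma w$ on $[0,2]$, with $b^0$ constant, and let $B$ be an independent Brownian motion. Fix a complex vector $b^1$, a real $q$, a number $\Delta\ge1$, and a bounded measurable functional $\Phi_t$ of $y$, $1\le t\le2$.

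A *pair of index $j$* consists of absolutely continuous real processes $\vartheta,\psi$, adapted to $(y,B)$, with

$$|\dot\vartheta-j\Delta|\le\Delta,\qquad|\dot\psi-qj\Delta|\le2\Delta.$$

Let $\mathbb P_\vartheta$ be obtained by adding the drift $\operatorname{Re}(b^1e^{\mathrm i\vartheta})$ to $y$. Let $\epsilon_j$ be the supremum, over all pairs of index $j$, of

$$\Big|\mathbb E_\vartheta\int_1^2\Phi_te^{\mathrm i\psi}dt\Big|\quad\text{if }q\ne0,\qquad\Big|(\mathbb E_\vartheta-\mathbb E_0)\int_1^2\Phi_t\,dt\Big|\quad\text{if }q=0.$$

**Lemma 1.** For every $\bar\jmath\ge2$, one has $\sum_{j=1}^{\bar\jmath}\epsilon_j^2\le C\log\bar\jmath$, with $C$ independent of $\Delta$ and $\bar\jmath$.

*Proof.* Suppose a phase $\phi$ satisfies $|\dot\phi-\omega|\le4\Delta$ on an interval of length at most 2, with $\omega\neq0$. Integrating $\mathrm i\omega e^{\mathrm i\phi}=(e^{\mathrm i\phi})'-\mathrm i(\dot\phi-\omega)e^{\mathrm i\phi}$ gives

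$$\Big|\int e^{\mathrm i\phi}dt\Big|\le\frac{10\Delta}{|\omega|}.\tag{8}$$

Choose one pair for each $j$. Put $h_j=\operatorname{Re}(b^1e^{\mathrm i\vartheta_j})$ and $D_j=d\mathbb P_{\vartheta_j}/d\mathbb P_0$. The product $D_jD_l$ is the Girsanov density of the drift $h_j+h_l$, multiplied by $\exp(\sigma^{-2}\int_0^2h_j\cdot h_l\,dt)$. Apply (8) to $\vartheta_j\pm\vartheta_l$. The exponent is then bounded on every path by $C/(1+|j-l|)$ in absolute value, so

$$|\mathbb E_0D_jD_l-1|\le\frac C{1+|j-l|}.$$

In $L^2(\mathbb P_0\otimes dt)$ over $[1,2]$, take $\Psi_j=D_j-1$ if $q=0$, and $\Psi_j=D_je^{\mathrm i\psi_j}$ otherwise. In both cases $|\langle\Psi_j,\Psi_l\rangle|\le C/(1+|j-l|)$; the second case uses (8) for $\psi_j-\psi_l$.

By its row sums, the Gram matrix has norm at most $C\log\bar\jmath$. Thus $\sum_j|\langle\Psi_j,\overline\Phi\rangle|^2\le C\log\bar\jmath$. The pairs were chosen freely, which proves the lemma. ∎

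**Theorem 2.** Let $\sigma,\rho>0$. Let the eigenvalues of $J$ satisfy the strict triangle inequalities, as they do for every solid body. For every finite-memory law there is $C$ such that, for every initial state and all sufficiently large $L$,

$$p(L)\ge\exp\big(-C\sqrt L\log^2L\big).\tag{9}$$

*Proof.* Rescale time so that $T=1$. The plan is to find a spin that the controller does not oppose on average, and to let the torque noise accelerate it slowly at a small cost in entropy.

**Step 1: Choice of the spin.** For unit vectors $e_1,s$, the attitudes with $Re_1=s$ form a circle $R(\vartheta)=R_0\exp(\vartheta[e_1]_\times)$. On this circle,

$$b(R(\vartheta))=b^0+\operatorname{Re}(b^1e^{\mathrm i\vartheta}),\qquad b^0=((r_i\cdot s)e_1)_i.$$

With this $b^0$, define $(\bar u,\bar K)=\mathbb E_0\int_1^2(u,K)\,dt$ and

$$F=\frac1{2\pi}\int_0^{2\pi}R(\vartheta)\big(\bar u+\bar Kb(R(\vartheta))\big)\,d\vartheta,\qquad F'=\bar u+\bar Kb^0.$$

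Both vectors are continuous in $(e_1,s)$, since $\mathbb P_0$ is continuous in $b^0$ in total variation. Both are unchanged when $(e_1,s)$ is replaced by $(-e_1,-s)$.

If $J$ is not scalar, one of its extreme eigenvalues is simple. Call it $J_1$ and let $e_1$ be a unit eigenvector. The hairy ball theorem gives $s$ with $F\in\mathbb Rs$.

If $J=J_1I$, use the fact that $\mathbb S^2\times\mathbb S^2$ has Euler characteristic 4. Every continuous tangent field on it has a zero, which gives $(e_1,s)$ with $F'\in\mathbb Re_1$ and $F\in\mathbb Rs$.

In either case, change both signs if necessary so that $F\cdot s\ge0$.

Complete $e_1$ to a right-handed principal basis, with moments $J_1,J_2,J_3$. For nonscalar $J$, set $d_i=1/J_1-1/J_i$ and

$$\mathcal N(v)=\sqrt{|d_2|}\,v_2+\mathrm i\sqrt{|d_3|}\,v_3,\qquad\lambda=\operatorname{sgn}(d_2)J_1\sqrt{d_2d_3}.$$

The triangle inequalities give $\lambda^2=(J_2-J_1)(J_3-J_1)/(J_2J_3)\in(0,1)$. For scalar $J$, set $\mathcal N(v)=v_2+\mathrm iv_3$ and $\lambda=0$. In both cases $\mathcal N(m\times\Omega)=-\mathrm i\lambda\Omega_1\mathcal N(m)$.

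With $\theta=\int_0^t\Omega_1$, the vector $X=(\Pi,e^{\mathrm i\lambda\theta}\mathcal N(m))\in\mathbb R^3\times\mathbb C$ therefore obeys

$$dX=M_t(d\Lambda+\rho\,dB),\qquad M_tv=\big(Rv,\;e^{\mathrm i\lambda\theta}\mathcal N(v)\big).\tag{10}$$

Use orthonormal coordinates $X^0=s\cdot\Pi,X^1,\dots,X^4$, and write $X^\perp=\max_{i\ge1}|X^i|$.

Let $\ell$ be a large power of two, and define

$$W=\sqrt\ell\log\ell,\qquad\varphi=\frac{\log^2\ell}{\sqrt\ell},\qquad\Delta=\log^3\ell,$$

$$\mathcal S_\ell=\{m_1>0,\ \ell\le X^0\le\tfrac32\ell,\ X^\perp\le W\},$$

$$\mathcal T_\ell=\{m_1>0,\ \tfrac12\ell<X^0<2\ell,\ X^\perp\le\tfrac43W\}.$$

Steps 2 and 3 prove the following claim.

> (⋆) If the state is in $\mathcal S_\ell$ at an integer time, then with conditional probability at least $\exp(-C\sqrt\ell\log^2\ell)$ it is in $\mathcal S_{2\ell}$ at one of the next $\ell^2$ integer times.

**Step 2: Mean drift under a change of measure.** Label the starting time 0 and condition on its past. Let $N$ be the first integer time outside $\mathcal T_\ell$, capped at $\ell^2$. For $k<N$, let $j_k$ be the integer nearest to $X^0_k/(J_1\Delta)$.

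Let $v_k=(v_k',v_k'')\in\mathbb R^3\times\mathbb C$ be $\mathcal F_k$-measurable and bounded by a constant. Define $\mathbb Q$ by adding to $\rho\,dB$, on $[k+1,k+2)$ for each $k<N$, the torque

$$\tau=R^\top v_k'+\mathcal N^{-1}(e^{-\mathrm i\lambda\theta}v_k''),$$

where $\mathcal N^{-1}$ takes values in $e_1^\perp$. We show that, for $k<N$,

$$\big|\mathbb E_{\mathbb Q}[X_{k+2}-X_{k+1}\mid\mathcal F_k]-(F,0)-v_k\big|\le f_{j_k}+CW/\ell.\tag{11}$$

Here the numbers $f_j\in[0,C]$ are deterministic and do not depend on the choice of $(v_k)$. Over the possible indices they satisfy $\sum_jf_j^2\le C\log\ell$.

By (10), $X$ moves by less than $\log\ell$ on $[k,k+2]$, except with conditional probability at most $\ell^{-4}$. Until it has moved that far, the components of $\Pi$ orthogonal to $s$ and of $m$ orthogonal to $e_1$ are $O(W)$. Since $\Pi=Rm$, the component $m_1$ stays positive, and

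$$m_1=X^0+O(W^2/\ell),\qquad|Re_1-s|=O(W/\ell).$$

Write $R=\Theta\,R(\vartheta)$, where $\Theta$ is the shortest rotation from $s$ to $Re_1$. Then $\Omega_1-\dot\vartheta$ is the component along $Re_1$ of the inertial angular velocity of $\Theta$. This component is linear in $\frac d{dt}(Re_1)=O(W)$. Its coefficients are smooth in $Re_1$ and vanish at $Re_1=s$. Hence

$$\Omega_1-\dot\vartheta=O(W^2/\ell)=O(\log^2\ell).$$

So $\dot\vartheta$ and $\dot\theta$ both lie within $\Delta$ of $j_k\Delta$. If $X$ does move by $\log\ell$, continue both phases from that instant with slope $j_k\Delta$.

The expectation in (11) is that of $\int_{k+1}^{k+2}M_t(u+Kb+\tau)\,dt$. Replace $R$ by $R(\vartheta)$ and use the continued phases. The resulting error is $O(W/\ell)$, and the integrand splits into two parts.

- The part $M_t\tau$ equals $v_k$ plus terms with constant coefficients and phases $\pm\vartheta\pm\lambda\theta$. As $|\lambda|<1$, these terms integrate to $O(\Delta/\ell)$ by (8).
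- The part $M_t(u+Kb)$ is a finite sum of terms $\Phi_te^{\mathrm i\psi}$, where each $\Phi_t$ is a fixed linear function of $(u_t,K_t)$. In the first block, $\psi\in\{0,\pm\vartheta,\pm2\vartheta\}$. In the second, $\psi\in\{\lambda\theta,\lambda\theta\pm\vartheta\}$.

By Definition 1, each $\Phi_t$ is a functional of the increments of $y$ on $[k,k+2]$ alone, and it is the same functional for every $k$. Given $\mathcal F_k$, the phases are nonanticipating functionals of these increments and of the increments of the $\mathbb Q$-Brownian torque noise.

The conditional law of all these increments differs from $\mathbb P_\vartheta$ only by the drift $b(R)-b(R(\vartheta))$ in $y$. The relative entropy is $O(W^2/\ell^2)$. By Pinsker's inequality, passing to $\mathbb P_\vartheta$ costs another $O(W/\ell)$.

By Step 1, the terms with $\psi=0$ have total $\mathbb P_0$-mean $(F,0)$. Let $f_j$ be the sum of the numbers $\epsilon_j$ of Lemma 1 over the finitely many scalar terms. This proves (11).

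**Step 3: Steering and its cost.** Choose

$$v_k=(f_{j_k}+2\varphi)\,(1,-\operatorname{sgn}X^1_k,\dots,-\operatorname{sgn}X^4_k),$$

and put $Y_k=\mathbb E_{\mathbb Q}[X_{k+1}\mid\mathcal F_k]$. Then $|Y_k-X_k|\le C$, and the increments of $Y$ are sub-Gaussian. Their conditional mean is the expectation in (11).

Recall that $F\in\mathbb R_{\ge0}s$, and note that $W/\ell=o(\varphi)$. Before time $N$, therefore, $Y^0$ has drift at least $\varphi$. For $i\ge1$, $\pm Y^i$ has drift at most $-\varphi$ whenever $\pm X^i>0$. Take $\eta=c\varphi$ with $c$ small. By (1), $e^{-\eta Y^0}$ is a supermartingale up to $N$, and so is $e^{\pm\eta Y^i}$ while $\pm X^i>0$.

Each of the following events has $\mathbb Q$-probability $o(1)$ as $\ell\to\infty$.

- $X$ moves by $\log\ell$ within one step before $N$. The probability is at most $\ell^{-2}$.
- $X^0_N\le\ell/2$. The probability is at most $Ce^{-\eta\ell/2}$.
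- Some $\pm X^i_N$ exceeds $4W/3$ although no step is large. After its last upcrossing of $W$, the process $e^{\pm\eta Y^i}$ must grow by a factor $e^{\eta W/4}$. A union bound over the crossing time gives $8\ell^2e^{-\eta W/4}$, and $\eta W=c\log^3\ell$.
- $N=\ell^2$. Optional stopping gives $\mathbb E_{\mathbb Q}N\le C\ell/\varphi=o(\ell^2)$.

Since $4/3<\sqrt2$, the state at time $N$ lies in $\mathcal S_{2\ell}$ with $\mathbb Q$-probability at least $1/2$.

To estimate the entropy, fix a level $x$ and set

$$A_k=\eta^{-1}\big(1-e^{-\eta(Y^0_{k\wedge N}-x)}\big)_+.$$

This is a submartingale with values in $[0,1/\eta]$. By a time change, an increment of $Y^0$ is a bounded term plus a Brownian motion evaluated at a random time in $[\rho^2,C]$. It therefore exceeds 2 with conditional probability at least $c$.

Whenever $k<N$ and $Y^0_k\in[x-1,x]$, one has $A_k=0$ and $\mathbb E_{\mathbb Q}[A_{k+1}\mid\mathcal F_k]\ge c$. The expected number of such $k$ is thus at most $C/\varphi$. Consequently each index $j$ occurs at most $C\Delta/\varphi$ times in expectation, and

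$$\mathrm{KL}\le C\,\mathbb E_{\mathbb Q}\sum_{k<N}(\varphi^2+f_{j_k}^2)\le C\Big(\ell\varphi+\frac{\Delta\log\ell}\varphi\Big)\le C\sqrt\ell\log^2\ell.$$

Now (2) proves (⋆).

**Step 4: Iteration.** Fix $\ell_0$ so large that (⋆) holds for $\ell\ge\ell_0$. From any state with $|\Omega|\le L_0$, the set $\mathcal S_{\ell_0}$ is reached one time unit later with conditional probability at least $c(L_0)>0$.

To verify this, choose a smooth motion from the given state to a pure spin with $Re_1=s$ and $m=\frac54\ell_0e_1$. Its velocity $\Omega_*$ and acceleration can be bounded uniformly over the starting states. Add the torque that turns the drift of $\Omega-\Omega_*$ into $-a(\Omega-\Omega_*)$, and switch it off if this difference reaches norm 1. The noise has bounded coefficients, so $\sup|\Omega-\Omega_*|\to0$ in probability as $a\to\infty$, uniformly. For a fixed large $a$, the target is reached with probability at least $1/2$ at bounded entropy, and (2) applies.

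If $p(L)\ge1/4$ for all $L$, there is nothing to prove. Otherwise there is $L_0$ with $\mathbb P(|\Omega(t)|\le L_0)\ge1/2$ for all large $t$. Start at any large integer time, enter $\mathcal S_{\ell_0}$, and apply (⋆) at the successive scales below $\ell$. With probability at least $c\exp(-C\sqrt\ell\log^2\ell)$, one has $X^0\ge\ell$ at one of the next $\ell^2$ integer times.

One of these times carries at least a fraction $\ell^{-2}$ of that probability. Since $|\Omega|\ge X^0/\|J\|$, choosing $\ell$ comparable to $L$ gives (9). ∎

## IV. Gyro-Free Controller with Guaranteed Performance

### A. Controller with Guaranteed Tail Decay

**Assumption 1.** The reference satisfies $\dot R_d=R_d[\Omega_d]_\times$ with $|\Omega_d|\le C_d$.

From here on, $y$ denotes the sensor output only. Let $y'\in\mathbb R^{3n}$ and $y''\in\mathbb R^3$ be internally generated pure-noise channels of intensity $\sigma$, and set $y^\pm=y\pm y'$. This standard splitting of a Gaussian observation gives

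$$dy^\pm=b\,dt+\sqrt2\sigma\,dw^\pm$$

with independent $w^+$ and $w^-$. Let $\operatorname{sat}$ be a smooth map of $\mathbb R^{3n}$ into its unit ball, with bounded first and second derivatives, that equals the identity on the ball of radius $1/2$. The controller uses one filter,

$$dx=a(dy^+-x\,dt),\tag{12}$$

and three parameters $\delta\in(0,\frac12]$, $\nu\in(0,1]$ and $\gamma\ge1$.

> **Algorithm 1** (on each period $[k,k+1)$, with $t_0=k+\delta$)
>
> 1. **Listen.** Apply no torque on $[k,t_0)$. Compute $\hat b=(y(t_0)-y(k))/\delta$.
>
> 2. **Track, if $|\hat b|^2\ge n-\nu$.** Choose measurably a minimizer $\hat R$ of $|b(R)-\hat b|$, and write $\hat R=R_d(t_0)\exp([\xi]_\times)$ with $|\xi|\le\pi$. Run (12) with $a=\gamma$ and $x(t_0)=b(\hat R)$. Apply $d\Lambda=K_z\,dy^-$, where
> $$R_*(t)=R_d(t)\exp\Big(\frac{k+1-t}{1-\delta}[\xi]_\times\Big),\qquad z=4\sqrt n\,\gamma^2\operatorname{sat}\Big(\frac{b(R_*)+x}{4\sqrt n}\Big).$$
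>
> 3. **Otherwise damp.** Draw $j\ge1$ independently, with probability $1/(j(j+1))$. Run (12) with $a=2^j$ and $x(t_0)=0$. Set $g=2^{-j/2}/j$ and $z=\operatorname{sat}(gx)$. Apply
> $$d\Lambda=K_z\,dy^-+\sqrt2\,(I-K_zK_z^\top)^{1/2}dy''.$$

The draw can be generated from one more pure-noise channel. For constant $R_d$, Algorithm 1 is then a finite-memory law with $T=1$.

**Theorem 3.** Consider (3) under Algorithm 1 and Assumption 1, with any $J>0$, $\sigma>0$, $\rho\ge0$ and any admissible $\delta,\nu,\gamma$. There are $c,C>0$ such that, for every initial state and every $L\ge2$,

$$p(L)\le C\exp\big(-c\sqrt L/\log^3L\big).\tag{13}$$

The same bound holds for $\sup_t\mathbb P(|\Omega(t)|\ge L)$, with $C$ depending on the initial state. In particular, all moments of $\Omega$ are bounded in time.

The proof uses two lemmas.

**Lemma 2.** There is $\kappa>0$ with the following property. Suppose that $|\Omega|=L>0$ at the start of an interval on which $\Pi$ moves by at most $\kappa L$. Then on that interval $|\Omega|\le CL$, and $|b(t+h)-b(t)|\ge cLh$ for $0\le h\le\kappa/L$.

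*Proof.* For small $\kappa$, $|\Omega|$ stays comparable to $L$. By (6), $\dot b=G(R)^\top J^{-1}R^\top\Pi$ has norm at least $cL$. In time $\kappa/L$ the attitude moves by $O(\kappa)$, so $\dot b$ changes by $O(\kappa L)$. Take $\kappa$ small and integrate. ∎

**Lemma 3.** Condition on the past at $t_0$, before $j$ is drawn, and let $L=|\Omega(t_0)|$. In tracking mode, the mean of $H(k+1)-H(t_0)$ is at most a constant $C_\gamma$. In damping mode it is at most

$$C-c\sqrt L/\log^3(L+2),\tag{14}$$

with $c,C$ independent of $\delta,\nu,\gamma$. All constants are uniform for bounded $\sigma,\rho$ and for $J$ in a compact set.

*Proof.* By (5) and (6), the mean equals $\mathbb E\int z\cdot\dot b\,dt$ plus a bounded term. All integrals are over $[t_0,k+1]$. Integration by parts gives

$$\int z\cdot\dot b\,dt=[z\cdot b]_{t_0}^{k+1}-\int b\cdot dz.\tag{15}$$

In tracking mode, $z$ is bounded and its drift has bounded expected norm. This proves the first claim.

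In damping mode, (14) is immediate for bounded $L$, so let $L$ be large. Given $j$, write $x=\bar x+\tilde x$, where both parts start at zero and

$$\dot{\bar x}=a(b-\bar x),\qquad d\tilde x=-a\tilde x\,dt+\sqrt2\sigma a\,dw^+.$$

Then $|\bar x|\le\sqrt n$, and each component of $g\tilde x$ is a centered Gaussian of variance at most $\sigma^2/j^2$.

The drift of $z$ has expected norm at most $C(ga(1+\mathbb E|x|)+g^2a^2)\le Ca$. By (15), the indices with $a\le L^{1/4}$ contribute at most $CL^{1/4}$ in total.

For $a>L^{1/4}$, decompose

$$z=(\operatorname{sat}(gx)-gx)+g\bar x+g\tilde x.$$

Let $\mathcal G$ be the event that $\Pi$ moves by at most $\kappa L$ on $[t_0,k+1]$. Then $\mathbb P(\mathcal G^c)\le Ce^{-cL^2}$.

*Saturation.* The first term vanishes unless $|g\tilde x|\ge1/4$. Its expected work is at most $CLe^{-cj^2}\le C$.

*Dissipation.* Let $\tilde b=b-\bar x$. Since $b\cdot\dot b=0$, differentiating $|\tilde b|^2/2$ gives

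$$g\int\bar x\cdot\dot b\,dt\le\frac{gn}2-ga\int|\tilde b|^2dt.\tag{16}$$

Consider the index with $L\le a<2L$, and let $h=\kappa/L$. From

$$b(t+h)-b(t)=\tilde b(t+h)-\tilde b(t)+a\int_t^{t+h}\tilde b$$

and Lemma 2, one gets $(2+ah)\|\tilde b\|_{L^2}\ge c$ on $\mathcal G$. This index has probability at least $c/\log^2L$, and $ga\ge c\sqrt L/\log L$. The average of (16) over $j$ is therefore at most $C-c\sqrt L/\log^3L$.

*Heating.* It remains to bound the mean of $A=g\int\tilde x\cdot\dot b\,dt$. The factors are correlated through the feedback. The correlation is controlled by relative entropy, in the spirit of the bias bounds of [17].

The term in $dy''$ makes the total torque covariance constant. By Lévy's characterization,

$$dm=(m\times\Omega+Gz)\,dt+\rho_*dB_*,\qquad\rho_*^2=\rho^2+2\sigma^2,$$

where $(B_*,w^+)$ is a standard Brownian motion. Obtain $\mathbb P'$ by shifting $B_*$ so that $Gz$ is replaced by $gG\bar x$. The shift is bounded. Since $\operatorname{sat}(g\bar x)=g\bar x$, one has $|z-g\bar x|\le C|g\tilde x|$, and

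$$\mathrm{KL}(\mathbb P\,|\,\mathbb P')\le\frac{C\sigma^2}{\rho_*^2j^2}\le\frac C{j^2}.$$

Under $\mathbb P'$, the triple $(R,m,\bar x)$ solves an equation driven by the shifted $B_*$ alone, so it is independent of $w^+$. Moreover,

$$A=\sqrt2\sigma g\int\Gamma(t')\cdot dw^+(t'),\qquad\Gamma(t')=\int_{t'}^{k+1}ae^{-a(t-t')}\dot b(t)\,dt.$$

Integration by parts gives $|\Gamma|\le Ca$, and on $\mathcal G$ also $|\Gamma|\le CL$. Under $\mathbb P'$, given the motion of the body, $A1_{\mathcal G}$ is thus a centered Gaussian of variance at most $Cg^2\min(a,L)^2$. Apply (2) to multiples of this variable and optimize:

$$\mathbb E_{\mathbb P}[A1_{\mathcal G}]\le Cg\min(a,L)/j.$$

The event $\mathcal G^c$ contributes $O(1)$, since $\mathbb EA^2\le CL^2$. The total heating is at most

$$C+C\sum_j2^{-j/2}j^{-4}\min(2^j,L)\le C\sqrt L/\log^4L.$$

For large $L$ the dissipation dominates, which gives (14). ∎

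*Proof of Theorem 3.* Let $\bar b$ be the average of $b$ over the listening interval. Then $\hat b$ is $\bar b$ plus an independent nondegenerate Gaussian. Hence damping is selected with probability at least $c$, whatever the state.

Let $Z=(Z_0^2+H)^{1/2}$, with $Z_0$ so large that $A(Z)=\sqrt Z/\log^3Z$ is increasing and concave on $[Z_0,\infty)$. By (5), $Z$ has bounded Itô coefficients. For large $Z(k)$, Lemma 3 and the concavity of the square root give

$$\mathbb E[H(k+1)-H(k)\mid\mathcal F_k]\le-cA(Z(k)),\qquad\mathbb E[Z(k+1)-Z(k)\mid\mathcal F_k]\le-cA'(Z(k)).$$

Set $V(Z)=e^{\eta A(Z)}$ with $\eta$ small, and $V_k=V(Z(k))$. By concavity and (1),

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k\big(1-cA'(Z(k))^2\big)$$

for large $Z(k)$. So there is $Z_1$ such that, when $Z(k)>Z_1$, the drift of $H$ is at most $-1$ and the drift of $V$ is at most $-H(k)$.

Count steps from any integer time, and let $N$ be the hitting time of $\{Z\le Z_1\}$. Optional stopping gives $\mathbb E[N-i\mid\mathcal F_i]\le H(i)$ on $\{N>i\}$, and hence

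$$\mathbb EN^2\le2\,\mathbb E\sum_{i<N}H(i)\le2V_0.$$

Since $V$ is a supermartingale up to $N$, for $L>Z_1$,

$$\mathbb P(Z(i)\ge L,\ N>i)\le V_0\min\{V(L)^{-1},\,2(i+1)^{-2}\}.$$

The sum of these bounds over $i$ is at most $CV_0V(L)^{-1/2}$. One step after a visit to $\{Z\le Z_1\}$, the mean of $V$ is at most $C$. Decomposing according to the last such visit gives

$$\mathbb P(Z(k)\ge L)\le V_0\min\{V(L)^{-1},\,2(k+1)^{-2}\}+CV(L)^{-1/2}.$$

The oscillation of $Z$ within a period is sub-Gaussian, and both claims follow. ∎

**Remark 2.** The constants in (13) depend on $\sigma,\rho$ only through an upper bound on them and a lower bound on the probability of damping at large $|\Omega|$.

**Corollary 1.** Under the assumptions of Theorem 2 and with constant $R_d$, Algorithm 1 achieves $p(L)=\exp(-L^{1/2+o(1)})$. No finite-memory law achieves $p(L)\le C\exp(-cL^\beta)$ with $\beta>1/2$.

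### B. Attitude Tracking with Guaranteed Accuracy

**Theorem 4.** Let $0<J_-\le J_+$, $C_d$ and $\varepsilon>0$ be given. There are parameters $\delta,\nu,\gamma$ and a level $\sigma_0>0$ with the following property. For every inertia with $J_-I\le J\le J_+I$, every reference satisfying Assumption 1, all $0<\sigma\le\sigma_0$ and $0\le\rho\le\sigma_0$, and every initial state, Algorithm 1 ensures

$$\limsup_{t\to\infty}\mathbb P\big(d(R(t),R_d(t))>\varepsilon\big)\le\varepsilon.$$

*Proof.* All constants below are uniform over the stated inertias and references.

**Step 1: Tracking mode without noise.** Here $|x|\le\sqrt n$, so the saturation is inactive. Put

$$\chi=(\omega,\chi_1,\chi_2)=(\Omega/\gamma,\ b-b(R_*),\ b-x).$$

In the time variable $\gamma t$, (6) gives

$$J\omega'=J\omega\times\omega-G(\chi_1+\chi_2),\qquad\chi_1'=G^\top\omega+O(1/\gamma),\qquad\chi_2'=G^\top\omega-\chi_2.$$

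Consider the Lyapunov function candidate

$$\mathcal L=\tfrac12\big(\omega^\top J\omega+|\chi_1|^2+|\chi_2|^2\big)-\eta\,\omega\cdot G\chi_2+\eta^{3/2}J\omega\cdot G\chi_1.$$

One has $G'=O(|\omega|)$. Also $|G\chi_1|\ge c|\chi_1|$ for small $\chi_1$, because $\chi_1$ lies in the range of $G^\top$ to first order. For small $\eta$ and small $\chi$, the function $\mathcal L$ is comparable to $|\chi|^2$, and

$$\mathcal L'\le-|\chi_2|^2-(\mu\eta-C\eta^{3/2})|\omega|^2-c\eta^{3/2}|\chi_1|^2+C\eta|\chi_2||\chi|+C|\chi|^3+C|\chi|/\gamma.$$

Use $C\eta|\chi_2||\chi|\le\frac12|\chi_2|^2+C\eta^2|\chi|^2$ and fix $\eta$ small. The quadratic part is then negative definite. Thus there are $\varepsilon_1,C_1>0$ such that, for $|\chi(t_0)|\le\varepsilon_1$ and all large $\gamma$,

$$|\chi(t)|\le C_1\big(e^{-c\gamma(t-t_0)}|\chi(t_0)|+1/\gamma\big),\qquad|\Omega(k+1)|\le2C_1.\tag{17}$$

**Step 2: Choice of parameters.** Choose $H_*$ so large that two conditions hold. First, $|\Omega|\le2C_1$ implies $H\le H_*-3$. Second, the bound (14) is at most $-2$ whenever $H\ge H_*-1$ and $\sigma,\rho\le1$.

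Let $L=|\Omega(k)|$, and suppose that $\Pi$ moves by at most $\kappa$ during listening. The quantity $n-|\bar b|^2$ is the time average of $|b-\bar b|^2$, so it is at most $C\delta^2(L+1)^2$. For $L\ge1$, Lemma 2 with $h=\min(\delta/2,\kappa/L)$ shows that it is at least $c\min(1,\delta^2L^2)$.

One can therefore fix $C_2$, and then $L_1\ge1$, so that for all small $\delta$ and $\nu=C_2\delta^2$,

$$H(k)\le H_*\ \Rightarrow\ n-|\bar b|^2\le\nu/2,\qquad L\ge L_1\ \Rightarrow\ n-|\bar b|^2\ge2\nu.$$

Take $L_1$ large enough that $H\le H_*$ implies $|\Omega|<L_1$. Fix $\delta$ small and $\gamma$ large, so that $\varepsilon'=L_1(\delta+1/\gamma)$ is a sufficiently small multiple of $\min(\varepsilon,\varepsilon_1)$.

Now let $\sigma,\rho\to0$. The following statements hold with conditional probability $1-o(1)$, uniformly in $k$ and in the state.

- (a) If $H(k)\le H_*$, tracking is selected.
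- (b) If $L\ge L_1$, damping is selected.
- (c) If $L\le L_1$ and tracking is selected, then $H(k+1)\le H_*-3+o(1)$, and $d(R,R_*)\le C\varepsilon'$ on $[t_0,k+1]$.

Statements (a) and (b) hold because $\hat b-\bar b\to0$. For (c), note that $|b(\hat R)-b(t_0)|\le2|\hat b-b(t_0)|$, so $|\chi(t_0)|\le C\varepsilon'$. By Gronwall's inequality, the trajectory is close in probability to the noise-free one with the same data at $t_0$. Then (17) applies.

Since $R_*(k+1)=R_d(k+1)$, a period that starts with $H\le H_*$ ends with $H\le H_*$ and $d(R,R_d)\le C\varepsilon'$. In the following period, $|\xi|\le C\varepsilon'$, and therefore $d(R,R_d)\le C\varepsilon'\le\varepsilon$ throughout. Each such period fails with probability $o(1)$.

**Step 3: Global convergence.** Suppose $H(k)>H_*$. Listening raises the mean energy by $o(1)$. With probability $1-o(1)$, one has $H(t_0)\ge H_*-1$, and either damping is selected or tracking starts with $|\chi(t_0)|\le C\varepsilon'$.

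In both cases the subsequent mean change of $H$ is at most $-2+o(1)$. For tracking, the sub-Gaussian bounds justify passing from (c) to the mean. On the exceptional event, Lemma 3 bounds the mean change by a constant. So for small noise the drift of $H$ is at most $-1$ above $H_*$, and the expected number of periods needed to reach $\{H\le H_*\}$ is at most $H(k)$.

By (b) and Remark 2, the bound (13) is uniform for small noise. Choose $H_1$, independent of the noise and the initial state, with $\limsup_k\mathbb P(H(k)>H_1)\le\varepsilon/4$. Fix an integer $N\ge4H_1/\varepsilon$.

For large $t$, start at time $\lfloor t\rfloor-N-1$. Except with limiting probability at most $\varepsilon/2$, the set $\{H\le H_*\}$ is reached by time $\lfloor t\rfloor-1$. The at most $N+2$ periods from then through time $t$ fail with total probability $(N+2)\,o(1)$. This is below $\varepsilon/2$ when $\sigma_0$ is small, completing the proof. ∎

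**Remark 3.** The results concern the continuous-time model (3), in which feedthrough gives the torque a white-noise component. The bandwidth in Algorithm 1 is finite in each period but not uniformly bounded, so no claim is made for a fixed sampling rate. Theorems 1 and 2 do not cover general recursive observers, including that of [7].

## V. Conclusion

This paper quantified the cost of losing the gyroscope under white sensor and torque noise. Among periodic finite-memory laws with bounded coefficients, the best angular velocity tail of a solid body is $\exp(-L^{1/2+o(1)})$, whereas a gyroscope allows $\exp(-cL^2)$. Standard filter-based laws do not even keep all moments bounded. A filter with a randomly redrawn bandwidth attains the optimal exponent without knowledge of the inertia, and it can be tuned to track accurately when the noise is small. The exact logarithmic factor and the optimal tail for unlimited memory remain open.
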